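# Eigenvector Statistics for Sparse Graphs of Bounded Degree: Cavity Equations and Gaussian Waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local statistics of eigenvectors and almost eigenvectors, normalised to $|v|^2=N$, of supercritical configuration models with bounded degrees and bounded i.i.d. bond weights and on-site terms. We prove that all such vectors take one of two forms, at any energy where the Green functions of the limiting tree remain tight. This condition holds at almost every energy, and at every energy if the on-site law has no atoms. If the cavity solution is real, the vector obeys the cavity equations proposed for extreme eigenpairs, with independent cavity fields. Otherwise it is locally a centred Gaussian wave, whose covariance is a constant multiple, possibly zero, of the imaginary part of the Green function. For disorder with a density bounded below on its support, an interval, the Gaussian description holds throughout the interior of the spectrum, zero being excepted for pure bond disorder. Finally, in every disordered ensemble of our class, each local limit of the second eigenvector is a function of the surrounding tree, and vanishes if the weights have mean zero.

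## 1. Introduction

Eigenvectors of sparse matrices are used to rank the nodes of a network and to divide it into clusters. They also describe relaxation modes and the states of a particle in a random medium. In all these settings one wants to know how the components are distributed, and how a component depends on the neighbourhood of its node.

The cavity method proposes an answer. Kabashima, Takahashi and Watanabe [1], and Susca, Vivo and Kühn [2], obtained self-consistent equations for the top eigenvector. Susca, Vivo and Kühn [3] then derived equations of the same form for the second eigenvector. They found a Gaussian solution for regular graphs and solved the irregular cases by population dynamics, observing that a finite population describes a finite graph. These derivations treat the fields entering a node as independent. This is not evident, since an eigenvector depends on the whole graph. It is therefore natural to ask for which eigenvectors the equations are true, and what replaces them for the others.

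For regular graphs without disorder, Elon [4] proposed a Gaussian wave. Backhausz and Szegedy [5] proved that every non-trivial almost eigenvector is close to such a wave, with variance between zero and one. The variance has since been studied at the edge [6] and in the bulk [7]. Dembo and McKenzie [8] extended the characterisation of the wave to trees of finite cone type, for processes whose covariance is given by the Green function. Independent random degrees or weights lead outside that class. With disorder, Anantharaman and Sabri [9] proved quantum ergodicity, a statement about second moments of most eigenvectors, under quantitative assumptions of absolutely continuous spectrum.

Here we treat every almost eigenvector, for arbitrary bounded degree, bond and site disorder, under a tightness condition on the energy. When the cavity Green functions are real, the equations of [1–3] hold exactly. When they are not, the vector is a Gaussian wave. Its covariance is a conclusion of the theorem, and no moment bound on the Green function is assumed. As in [5], part of the norm may be lost on $o(N)$ nodes.

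The two cases need different arguments. In the real case we rewire a few edges and show that the cavity fields contain too little information to be correlated with the rewiring. In the other case we follow the strategy of [5], also used in [8]: add Gaussian noise and apply an entropy inequality of the type developed in [5, 10, 11]. Our main observation is that the inverse covariance of a suitable noise splits into one term per branch. The relation between information and estimation error [12] then reverses the entropy inequality, and the equality case can be solved.

The paper is organised as follows. Section 2 defines the ensemble and states the results. Sections 3 and 4 treat real and non-real cavity solutions. Section 5 specialises to continuous disorder and to the second largest eigenpair, and Section 6 concludes. The entropy inequality is proved in Appendix A.

## 2. Formulation of the problem

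### 2.1. The ensemble and its local statistics

Let $p(k)$, $0\le k\le d$, be a degree distribution with mean $c$, with $p(d)>0$ and $\sum_k k(k-2)p(k)>0$. In particular $d\ge3$. Give $N$ nodes degrees in the support of $p$, with frequencies tending to $p$. Number the half-edges at each node and pair all half-edges uniformly at random.

Edges receive i.i.d. weights $K\ne0$ and nodes receive i.i.d. on-site terms $V$. Both laws have bounded support and may be degenerate. We study

$$(Jv)_x=V_xv_x+\sum_{y\sim x}K_{xy}v_y .$$

The graph is simple with probability bounded away from zero, so the results also apply to uniform simple graphs.

The local limit is a weighted tree $T$, with numbered half-edges. Its root $o$ has degree $k\sim p$, and the other nodes have degree $k^*\sim kp(k)/c$. The *branch* $T_{y\to x}$ is the component of $y$ after the edge $xy$ is deleted. With $\zeta=\operatorname{ess\,sup}|K|$ and $V_\pm$ the extreme values of $V$, the spectrum of $J$ on $T$ lies between

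$$\lambda_\pm=V_\pm\pm2\zeta\sqrt{d-1}.$$

For $v\in\mathbb R^N$, let $\mu_{J,v}$ be the law of the universal cover of the graph, rooted at a uniform node and carrying the values of $J$ and $v$. We use the topology of weak convergence on finite balls.

**Definition.** A law $\mu$ is *attainable at $\lambda$* if, for every neighbourhood $U$ of $\mu$ and every $\epsilon>0$,

$$\limsup_{N\to\infty}\mathbb P\left(\exists v:\ |v|^2\le N,\ |(J-\lambda)v|^2\le\epsilon N,\ \mu_{J,v}\in U\right)>0 .$$

An attainable law describes a pair $(T,X)$ with $JX=\lambda X$ and $\mathbb EX_o^2\le1$. It inherits from finite graphs the symmetry

$$\mathbb E\sum_{y\sim o}F(o,y)=\mathbb E\sum_{y\sim o}F(y,o).\tag{1}$$

Averages over an edge refer to $c^{-1}\mathbb E\sum_{y\sim o}$. Under this law the two branches of $T$ and the weight joining them are independent.

### 2.2. Cavity solutions

Let $z=\lambda+\mathrm i\eta$ with $\eta>0$, and let $G=(z-J)^{-1}$ on $T$. Write $1/\omega_x=G_{xx}$, and let $1/\omega_{y\to x}$ be the corresponding entry at $y$ for the branch $T_{y\to x}$. Then

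$$\omega_{y\to x}=z-V_y-\sum_{w\sim y,\,w\ne x}\frac{K_{yw}^2}{\omega_{w\to y}},\qquad \omega_x=z-V_x-\sum_{y\sim x}\frac{K_{xy}^2}{\omega_{y\to x}} .\tag{2}$$

Along a path $x=x_0,\dots,x_n=y$,

$$G_{xy}=\frac1{\omega_x}\prod_{i=1}^n\frac{K_{x_{i-1}x_i}}{\omega_{x_i\to x_{i-1}}}.\tag{3}$$

We call $\lambda$ *regular* if $1/\omega_{y\to x}$ and $1/\omega_o$ are tight along some sequence $z_n=\lambda+\mathrm i\eta_n$ with $\eta_n\downarrow0$. Along a subsequence, $(T,\omega(z_n))$ then converges in law to a pair $(T,\omega)$, which we call a *cavity solution* at $\lambda$.

A cavity solution is finite and non-zero, and satisfies (2) with $z=\lambda$. The branches below a node, with the values of $\omega$ directed towards that node, are still i.i.d. We do not assume that $\omega$ is a function of $T$. Formula (3) defines a limiting $G$ and a covariance

$$C_{xy}=-\operatorname{Im}G_{xy}.$$

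**Lemma 1.** Almost every $\lambda$ is regular. Every $\lambda$ is regular if $V$ has no atoms, and every $\lambda\ne0$ is regular if $V=0$ and $K$ has no atoms. A cavity solution is either almost surely *real*, or it is *non-real* in the sense that almost surely $\operatorname{Im}\omega_{y\to x}>0$ exactly on the infinite branches.

*Proof.* Stieltjes transforms have finite boundary values almost everywhere, so Fubini's theorem gives the first claim.

Given all the other variables, $|\omega|\le\epsilon$ confines $V$ to an interval of length $2\epsilon$. If $V=0$ and $\epsilon<|\lambda|/2$, it forces one of the factors $1/\omega_{w\to y}$ in (2) to have modulus at least $|\lambda|/(2d\zeta^2)$. It then confines the corresponding $K^2$ to an interval of length $O(\epsilon)$. This proves tightness in both cases.

Finally, a limiting $\omega_{y\to x}$ is real exactly when all its inputs in (2) are real. The probability of this event is a fixed point of the generating function of $k^*-1$. It therefore equals one or the extinction probability, and finite branches are always real. ∎

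The non-real case occurs at almost every energy of the absolutely continuous spectrum, when there is one; see [13, 14] for examples.

### 2.3. Results

The *cavity fields* of $X$ are

$$h_{y\to x}=\omega_{y\to x}X_y-K_{xy}X_x .$$

By (2) and $JX=\lambda X$,

$$h_{y\to x}=\sum_{w\sim y,\,w\ne x}\frac{K_{yw}h_{w\to y}}{\omega_{w\to y}},\qquad X_x=\frac1{\omega_x}\sum_{y\sim x}\frac{K_{xy}h_{y\to x}}{\omega_{y\to x}} .\tag{4}$$

In particular $h=0$ on finite branches, and $X=0$ on finite trees. Let $\Lambda_{y\to x}$ be the branch $T_{y\to x}$ together with all its pairs $(\omega,h)$ directed towards $x$, including the pair on $y\to x$.

**Theorem 1.** Let $\lambda$ be regular, let $(T,\omega)$ be a cavity solution at $\lambda$, and let $(T,X)$ be attainable at $\lambda$. Take $\omega$ and $X$ conditionally independent given $T$.

**(a)** If $\omega$ is real, then $\Lambda_{y\to x}$, $\Lambda_{x\to y}$ and $K_{xy}$ are independent. Consequently the law $\pi$ of $(\omega,h)$ satisfies

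$$(\omega,h)\overset{d}{=}\left(\lambda-V-\sum_{\ell=1}^{k^*-1}\frac{K_\ell^2}{\omega_\ell},\ \sum_{\ell=1}^{k^*-1}\frac{K_\ell h_\ell}{\omega_\ell}\right),\tag{5}$$

and

$$X_o\overset{d}{=}\frac{\sum_{\ell=1}^{k}K_\ell h_\ell/\omega_\ell}{\lambda-V-\sum_{\ell=1}^{k}K_\ell^2/\omega_\ell}.\tag{6}$$

Here the pairs $(\omega_\ell,h_\ell)\sim\pi$, the degrees, $V$ and the $K_\ell$ are all independent.

**(b)** If $\omega$ is non-real, there is a constant $\sigma\ge0$ such that, given $(T,\omega)$, the process $X$ is centred Gaussian with covariance $\sigma^2C$.

For $V=0$, (5) and (6) are the distributional equations of [3].

**Theorem 2.** Let $\lambda_-<\lambda<\lambda_+$, and assume one of the following.

- (i) The support of $V$ is an interval, on which $V$ has a density bounded below.
- (ii) $V=0$, $\lambda\ne0$, and the support of $K$ is an interval, on which $K$ has a density bounded below.

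Then every process attainable at $\lambda$ is conditionally centred Gaussian with covariance $\sigma^2C$, for a constant $\sigma$. In particular it vanishes if the cavity solution is real.

Call the ensemble *disordered* if at least one of $k^*$, $|K|$, $V$ is not constant.

**Theorem 3.** Let the ensemble be disordered and $\lambda\ge\lambda_+$. The processes attainable at $\lambda$ are constant multiples of a single function of $T$. Such a process vanishes if $\mathbb EK=0$ or if $\mathbb E[h/\omega]=0$. This applies to the local limits of the $j$-th largest eigenvector, for every fixed $j$.

These theorems describe all eigenvectors of a large graph at once. Let $\mathcal I$ be a compact set of regular energies and let $\epsilon>0$. There is $\delta>0$ such that the following holds with probability tending to one. For every $\lambda\in\mathcal I$ and every $v$ with $|v|^2=N$ and $|(J-\lambda)v|^2\le\delta N$, the pair $(\lambda,\mu_{J,v})$ is within $\epsilon$ of a pair $(\lambda',\mu)$ with $\mu$ attainable at $\lambda'\in\mathcal I$.

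Indeed, the laws satisfying (1) and $\mathbb EX_o^2\le1$ form a compact set. Each pair at distance at least $\epsilon$ from the attainable pairs has a neighbourhood that is avoided for small $\delta$, and finitely many such neighbourhoods suffice.

The case $\sigma>0$ does occur. A Gaussian vector with covariance $-\sigma^2\operatorname{Im}(z_n-J)^{-1}$ is an almost eigenvector. It attains the law in (b) whenever $\sigma^2\limsup_n\mathbb E|\operatorname{Im}G_{oo}(z_n)|<1$.

## 3. Real solutions: independence of the cavity fields

Let $\varphi,\psi$ be Lipschitz functions of a decorated branch cut at depth $r$, and let $\chi$ be a Lipschitz function of the weight. Assume all three are bounded by one. We must prove

$$\mathbb E\left[\varphi(\Lambda_{y\to x})\psi(\Lambda_{x\to y})\chi(K_{xy})\right]=\mathbb E\varphi\;\mathbb E\psi\;\mathbb E\chi.\tag{7}$$

We fix an accuracy $\epsilon$, then a small $\delta$, then $z=z_n$ with $n$ large, and finally let $N\to\infty$. Constants $A$ depend only on the ensemble and on $r$.

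### 3.1. Cavity fields of a single instance

Let $e$ be a half-edge at the node $y_e$, with partner $\bar e$. Let $J^e$ be $J$ with this edge deleted. For a vector $v$, put

$$R_e=(z-J^e)^{-1},\quad \omega_e=\frac1{R_e(y_e,y_e)},\quad f_e=K_ev(y_{\bar e}),\quad h_e=\omega_ev(y_e)-f_e .$$

These define a decorated branch $\Lambda_e$ of depth $r$.

At fixed $\eta$ the resolvent is a uniform limit of polynomials in the matrix, so these quantities pass to local limits. For the same reason, for all but $o(N)$ half-edges, $R_e(y_e,x)=o(1)$ when $x$ lies at bounded distance on the other side of the deleted edge.

By attainability, along a subsequence and with probability bounded below, we can choose $v=v(J)$ such that

$$|v|^2\le N,\qquad |(J-\lambda)v|^2\le\eta^2N,$$

and such that the empirical versions of the averages in (7) are within $\epsilon$ of their values for $(T,X,\omega(z))$.

### 3.2. Rewiring

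Mark each edge independently with probability $\eta$, and let $\mathcal A$ be the set of marked half-edges. Obtain $J'$ by pairing $\mathcal A$ anew, uniformly and with fresh weights. Primes refer to $J'$.

The pairs $(J,\mathcal A)$ and $(J',\mathcal A)$ have the same law. Given $(J',\mathcal A)$, the original pairing of $\mathcal A$ is uniform and its weights are i.i.d. Moreover, by the law of large numbers for the marks, the empirical averages of Section 3.1 may be taken over $\mathcal A$.

Define

$$s_e=\sum_{b\in\mathcal A\setminus\{e\}}|R_e(y_e,y_b)|^2+\eta\sum_x|R_e(y_e,x)|^2 .$$

The second term equals $|\operatorname{Im}(1/\omega_e)|$.

Condition on $J$ and on a half-edge $a$ being marked, and let $e$ occur in $\Lambda_a$. The terms with $b\in\{a,\bar a\}$ are $o(1)$ for most $a$. Every other half-edge is marked with probability $\eta$, and at most $d$ of them meet at a node. The conditional mean of $s_e$ is therefore at most

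$$(d+1)|\operatorname{Im}(1/\omega_e)|+o(1).$$

Since the cavity solution is real, $s_e$ tends to zero in probability as $n$ grows. The same is true of $s'_e$.

The matrix $J^e-J'^e$ has bounded norm and is supported on the nodes $y_b$ with $b\in\mathcal A\setminus\{e\}$. The resolvent identity gives

$$|1/\omega_e-1/\omega'_e|\le A\sqrt{s_es'_e}.$$

Call $a\in\mathcal A$ *good* if no other marked edge is within distance $r+1$, and every $e$ occurring in $\Lambda_a$ satisfies

$$|\omega_e-\omega_e'|\le\delta,\qquad |\omega'_e|^2s'_e\le\delta .\tag{8}$$

For large $n$, at least a fraction $1-\delta$ of $\mathcal A$ is good with probability $1-o(1)$. Here we use that $s_e$ and $s_e'$ are uniformly approximable by local functions of the marked graphs, so their empirical laws concentrate.

### 3.3. The fields carry little information

Multiplying out the matrices gives

$$(J-J'^e)v=f_e\delta_{y_e}+\sum_{b\in\mathcal A\setminus\{e\}}(f_b-f_b')\delta_{y_b}+K'_ev(y_e)\delta_{y_{\bar e'}},$$

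where $\delta_y$ is a coordinate vector and $\bar e'$ is the partner of $e$ in $J'$. Insert this in $v=R_e'[(z-J)v+(J-J'^e)v]$ and evaluate at $y_e$. For most $e$ the last term is negligible, so

$$\omega'_ev(y_e)-f_e=\omega_e'\left[\sum_{b\in\mathcal A\setminus\{e\}}R_e'(y_e,y_b)(f_b-f_b')+\big(R_e'(z-J)v\big)(y_e)\right]+o(1).\tag{9}$$

The main term is a linear functional of

$$\mathbf u=\left((f_b-f_b')_{b\in\mathcal A},\ \eta^{-1/2}(z-J)v\right).$$

This functional depends only on $(J',\mathcal A)$, and its squared norm is $|\omega'_e|^2s_e'$. The mean of $|\mathbf u|^2$ over the marks is at most $A\eta N$. Hence $|\mathbf u|^2\le A|\mathcal A|$ with conditional probability at least $1/2$.

Form a matrix $\mathsf R$ with one row for each pair $(a,e)$, where $a\in\mathcal A$ and $e$ occurs in its branch in $J'$. The row is the functional in (9), replaced by zero if its squared norm exceeds $\delta$. Then $\|\mathsf R\|_{\rm HS}^2\le A\delta|\mathcal A|$.

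By Sudakov's inequality [15], the image under $\mathsf R$ of a ball of radius $\varrho$ is covered by $\exp(A\varrho^2\|\mathsf R\|^2_{\rm HS}/t^2)$ balls of radius $t$. Take $t^2=\sqrt\delta\,|\mathcal A|$. We obtain a list of at most

$$\exp\left(A\sqrt\delta\,|\mathcal A|\right)\tag{10}$$

candidates for the fields, depending only on $(J',\mathcal A)$. Complete each candidate with the branches of $J'$ and the values $\omega'$. By (8), (9) and the tightness of the components of $v$, one candidate reproduces $\varphi(\Lambda_a)$ and $\psi(\Lambda_a)$ with mean error at most $\epsilon$, provided $\delta$ is small.

For a fixed candidate, the pairing and weights of $J$ on $\mathcal A$ are still random. Switching two pairs or changing one weight alters the empirical left side of (7) by $O(1/|\mathcal A|)$. By Azuma's inequality, this average is within $\epsilon$ of the product of the three averages, except with probability $O(\exp(-\epsilon^2|\mathcal A|/A))$. For small $\delta$, this bound survives a union over the list (10).

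All the required events thus occur together with positive probability. Therefore (7) holds up to $A\epsilon$ with $\omega(z_n)$, for all large $n$. Letting $n\to\infty$ and $\epsilon\to0$ proves (7).

Finally, $\Lambda_{o\to y}$ contains the degree and on-site term of the root, together with all its other branches and their weights. So (7) makes the branches at the root i.i.d., and independent of the data at the root. Equations (5) and (6) follow from (2) and (4). This proves Theorem 1(a). ∎

## 4. Non-real solutions: Gaussian waves

### 4.1. Noise and the entropy inequality

Fix $\eta>0$ for the moment. Given $T$, let $\Phi$ be a centred Gaussian process with covariance $-\operatorname{Im}G(z)$, independent of $X$.

Let $B$ be a ball $B_r(x)$ with $r\ge1$, or a double ball $B_r(x)\cup B_r(y)$ with $x\sim y$ and $r\ge0$. Its *boundary* consists of the nodes at depth $r$, and its other nodes are *interior*. Each boundary node $w$ has exactly one neighbour $w^-$ in $B$.

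By the Schur complement formula, $G_{BB}=M_B^{-1}$. Here $M_B$ is the restriction of $z-J$, with the diagonal entry at each boundary node $w$ replaced by $\omega_{w\to w^-}$. Since $\operatorname{Im}M_B$ is diagonal and

$$-\operatorname{Im}M_B^{-1}=M_B^{-1}(\operatorname{Im}M_B)\overline{M}_B^{-1},$$

the inverse covariance of $\Phi_B$ is the quadratic form

$$Q_B(u)=\sum_{x\ \rm interior}\frac{|((z-J)u)_x|^2}{\eta}+\sum_{w\ \rm boundary}q_{w\to w^-}(u),\qquad q_{y\to x}(u)=\frac{|\omega_{y\to x}u_y-K_{xy}u_x|^2}{\operatorname{Im}\omega_{y\to x}} .\tag{11}$$

Write $S=B_1(o)$. For vectors satisfying the eigenvalue equation at $o$, (11) becomes

$$Q_S(u)=\eta u_o^2+\sum_{y\sim o}q_{y\to o}(u),\qquad Q_{\{o,y\}}=q_{y\to o}+q_{o\to y}.\tag{12}$$

For $0<\tau\le1$, put $Y=\sqrt\tau X+\Phi$. Let $H$ denote differential entropy given $T$. Then $I(B)=H(Y_B)-H(\Phi_B)$ is the mutual information of $X_B$ and $Y_B$ given $T$. Define

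$$D_r=\mathbb E\left[I(B_{r+1}(o))-\frac12\sum_{y\sim o}I(B_r(o)\cup B_r(y))\right].$$

**Lemma 2.** For every attainable process and every $r\ge0$, we have $D_r\ge0$.

The proof is in Appendix A.

For $r\ge1$, write $B=B_r(o)$ and $B_y=B_r(y)$, and set

$$\begin{aligned}P_{r,y}&=I(B)+I(B_y)-I(B\cup B_y)-I(B\cap B_y),\\ P_r&=\sum_{y\sim o}\big[I(B\cup B_y)-I(B)\big]-\big[I(B_{r+1}(o))-I(B)\big].\end{aligned}$$

Each term of (11) involves a single star or edge. The corresponding combinations of the entropies of $\Phi$ therefore vanish. It follows that $P_{r,y}$ is the conditional mutual information of $Y_B$ and $Y_{B_y}$ given $Y_{B\cap B_y}$. Likewise, $P_r$ measures the conditional dependence of the vectors $Y_{B_y}$ given $Y_B$. Both are non-negative, and each vanishes exactly under the corresponding conditional independence.

Since $B\cap B_y=B_{r-1}(o)\cup B_{r-1}(y)$, the symmetry (1) gives

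$$D_{r-1}-D_r=\mathbb E\left[P_r+\frac12\sum_{y\sim o}P_{r,y}\right].\tag{13}$$

Monotonicity of this kind is familiar from [10, 16].

### 4.2. The reverse inequality

Let $\hat X^B=\mathbb E[X_B\mid T,Y_B]$. The identity of Guo, Shamai and Verdú [12] states that, for a signal of finite variance,

$$\frac{\mathrm dI(B)}{\mathrm d\tau}=\frac12\,\mathbb E\left[Q_B(X-\hat X^B)\mid T\right].$$

By orthogonality of conditional expectations,

$$\begin{aligned}\mathcal E_y&:=\mathbb E\left[q_{y\to o}(X-\hat X^{\{o,y\}})-q_{y\to o}(X-\hat X^S)\mid T\right]\\&\phantom{:}=\mathbb E\left[q_{y\to o}(\hat X^S-\hat X^{\{o,y\}})\mid T\right]\ge0.\end{aligned}\tag{14}$$

The vector $X-\hat X^S$ satisfies the eigenvalue equation at $o$, so (12) applies to it. By (1), the two parts of $Q_{\{o,y\}}$ contribute equally to $D_0$. Hence

$$2D_0(\tau)+\int_0^\tau\mathbb E\sum_{y\sim o}\mathcal E_y\,\mathrm d\tau'=\eta\int_0^\tau\mathbb E(X_o-\hat X^S_o)^2\,\mathrm d\tau'\le\eta.\tag{15}$$

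By Lemma 2, (13) and (15), the means of $P_r$, $P_{r,y}$ and $\int_0^1\mathcal E_y\,\mathrm d\tau$ are all $O(\eta)$.

### 4.3. The limit $\eta\to0$

On a finite branch, $\omega(z)$ is a rational function. By regularity it almost surely has neither a zero nor a pole at $\lambda$.

Let $L_B$ be the space of real vectors on $B$ that satisfy the eigenvalue equation at interior nodes and have $h=0$ on finite boundary branches. Then $X_B\in L_B$.

On $L_B$, the interior terms of (11) are $O(\eta)$. So are the terms of finite branches, which equal $|\omega(z)-\omega(\lambda)|^2u_w^2/\operatorname{Im}\omega(z)$. Along $z_n$, the restriction of $Q_B$ to $L_B$ therefore converges to

$$Q_B^0=\sum_{w:\ T_{w\to w^-}\ \rm infinite}q_{w\to w^-},$$

where the sum is over boundary nodes and the forms are evaluated on the cavity solution. This form is positive definite, since $Q_B^0(u)=0$ implies $M_Bu=0$ and the limiting $M_B$ is invertible.

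Transversally to $L_B$, the form $Q_B$ grows like $1/\eta$. Thus $\Phi$ converges to the Gaussian wave $\Psi$ with covariance $C$, and $\Psi_B$ has support $L_B$ and inverse covariance $Q^0_B$.

For fixed $T$, information and estimation errors depend only on the forms restricted to $L_B$. They depend on them continuously, since observing $Y_B$ is equivalent to observing $\sqrt\tau\,Q_B^{1/2}X_B$ in standard Gaussian noise. The law of $T$ does not vary with $n$, so Lusin's theorem and Fatou's lemma let us pass to the limit in the bounds of Section 4.2.

We can therefore fix $\tau>0$ such that, for $Y=\sqrt\tau X+\Psi$, all the quantities $P_r$, $P_{r,y}$ and $\mathcal E_y$ vanish almost surely. From now on we condition on $(T,\omega)$. There are two consequences.

**Markov property.** The constraints defining $L_B$ and the terms of $Q_B^0$ again involve single stars or edges. The interpretation of $P_r$ and $P_{r,y}$ thus remains valid, with entropies taken on $L_B$. So $Y$ and $\Psi$ both have the conditional independences of Section 4.1. By induction on $r$, these determine the law on all balls from the laws on stars.

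**Locality of the estimate.** If $T_{y\to o}$ is infinite, then $q_{y\to o}$ is positive definite on $\mathbb R^2$. By (14),

$$(\hat X^S_o,\hat X^S_y)=\hat X^{\{o,y\}},\quad\text{a function of }(Y_o,Y_y)\text{ only}.\tag{16}$$

### 4.4. Solving the equality case

Call a node a *junction* if at least three of the branches entering it are infinite. In an infinite tree, junctions are joined by finite *chains*, whose inner nodes have exactly two infinite branches.

The values of a solution on one edge of a chain determine its values along the whole chain. They also determine its values on the finite branches attached to the chain. It therefore suffices to find the law of $Y$ on the stars of junctions.

**One junction.** Let $o$ be a junction with infinite branches at $y_1,\dots,y_m$. Eliminating the finite branches identifies $L_S$ with

$$\Big\{(u_o,u_1,\dots,u_m):\ \sum_jK_ju_j=\tilde\lambda u_o\Big\}$$

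for some real $\tilde\lambda$. Let $\mathsf p$ be the smooth positive density of $Y_S$. Differentiating the Gaussian convolution gives

$$F(u):=\sqrt\tau\,\mathbb E[X_S\mid Y_S=u]=u+\nabla\log\mathsf p(u),\tag{17}$$

with the gradient taken in the inner product $Q_S^0$. The Jacobian $F'$ is a Hessian. It is also non-negative, being a multiple of a posterior covariance.

By (16), $F'$ preserves each subspace $\{u_o=u_j=0\}$. The intersection of these subspaces over $j\ne i,l$ is spanned by $\delta_i/K_i-\delta_l/K_l$. All these vectors are therefore eigenvectors of $F'$. The linear relations among the three vectors attached to a triple of indices force their eigenvalues to agree.

Thus $F'$ is a scalar $a_o$ on the hyperplane $\{u_o=0\}$. By symmetry, it is a scalar $b_o$ on the orthogonal line.

The mixed derivatives vanish, so $\log\mathsf p$ is a function on the hyperplane plus a function of $u_o$. A Hessian that is everywhere scalar in dimension $m-1\ge2$ is constant. Hence $a_o$ does not depend on $u$, and $b_o$ depends only on $u_o$.

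**Two junctions.** Let a chain join $o$ and $o'$. Its space of solutions is two-dimensional, and all its edges carry the same information. By (16), the two junctions induce the same Jacobian on this plane. The lines $\{u_o=0\}$ and $\{u_{o'}=0\}$ are eigenlines, with eigenvalues $a_o$ and $a_{o'}$. Comparing traces gives

$$(a_{o'},b_{o'})=\begin{cases}(a_o,b_o)&\text{if the two lines coincide},\\(b_o,a_o)&\text{otherwise}.\end{cases}\tag{18}$$

Which case occurs depends only on the chain and its finite branches. A chain with a single edge is always in the second case.

**The whole tree.** Condition an edge on having two infinite branches. Extend it to a bi-infinite path, choosing uniformly among the infinite continuations at each step. Record at each node its degree, its on-site term, the next weight, and its side branches with their incoming values of $\omega$. By the branching property these records are i.i.d. So are the blocks of records between successive junctions.

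The values of $\omega$ along the path are functions of this i.i.d. sequence. Indeed, each step of (2) along the path is a hyperbolic isometry of the upper half-plane followed by a translation. The translation has non-negative imaginary part, which is positive at a junction. Hyperbolic distances thus never increase, and they decrease strictly at junctions. Two stationary solutions, taken conditionally independent given the records, have a stationary distance and must coincide.

The path almost surely contains a single-edge chain. By (18), all the $b_o$ are then independent of $u$. The numbers $a_o+b_o$ and $|a_o-b_o|$ are constant along the path, so by ergodicity they are deterministic.

Suppose $a_o\ne b_o$, and let $s_n$ be the sign of $a-b$ at the $n$-th junction. Then $s_{n+1}=\varepsilon_ns_n$, where $\varepsilon_n$ depends only on block $n$. Resample block $0$. Approximating $s_0$ by a function of finitely many blocks shows that $s_{-n}$ and $s_n$ change with probability tending to zero. Hence $\varepsilon_0$ is almost surely constant. It equals $-1$, since single edges occur. But $s_n=(-1)^ns_0$ contradicts the mixing of an i.i.d. sequence.

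We conclude that $F'$ is $a$ times the identity, for a deterministic $a\ge0$. By (17), $a<1$ and $Y_S$ is Gaussian with covariance $C/(1-a)$. The Markov property extends this to all balls. Dividing characteristic functions by that of $\Psi$, we obtain

$$X\overset d=\mathsf m+\sigma\Psi,\qquad \mathsf m_x=\mathbb E[X_x\mid T],\qquad \sigma^2=\frac{a}{\tau(1-a)} .$$

### 4.5. The mean vanishes

By (1), $J$ acts as a bounded self-adjoint operator on square-integrable functions of the rooted tree, and $J\mathsf m=\lambda\mathsf m$. Let $f$ be a bounded function of the ball of radius $r$, and put $w=(z-J)^{-1}f$. Then

$$\|\mathrm i\eta w-\mathsf m\|_2\le\|f-\mathsf m\|_2 .\tag{19}$$

Fix an edge $xy$. Keep the branch $T_{y\to x}$, and resample both the other branch and the weight $K$. Primes now refer to the new tree. With $R$ the resolvent of the retained branch,

$$\omega_{y\to x}(z)(w_y-w_y')-(Kw_x-K'w_x')=\sum_{t\in T_{y\to x}}\omega_{y\to x}(z)R(y,t)(f_t-f_t').\tag{20}$$

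Only nodes within distance $r$ of $y$ contribute to the sum. For large $|z|$, (20) follows by solving $(z-J)w=f$ on the branch with a Neumann series. Both sides are analytic $L^2$-valued functions, so (20) holds on the whole upper half-plane.

The coefficients on the right are finite products of factors $K/\omega$, and are tight along $z_n$. Multiply (20) by $\mathrm i\eta_n$ and let $n\to\infty$. Then let $f\to\mathsf m$, using (19). We find

$$\omega_{y\to x}(\mathsf m_y-\mathsf m_y')=K\mathsf m_x-K'\mathsf m_x' .$$

If $T_{y\to x}$ is infinite, $\omega_{y\to x}$ is not real and both sides vanish. On this event, $\mathsf m_y$ and $K\mathsf m_x$ are therefore functions of $T_{y\to x}$ alone.

If both branches are infinite, $K\mathsf m_x$ is also a function of $(K,T_{x\to y})$. By independence it is a constant $\beta$. Hence $K\mathsf m_x=\beta$ whenever $T_{y\to x}$ is infinite.

Suppose $\beta\ne0$. When both branches are infinite, $K$ and $\mathsf m_x$ are independent, so $K$ is constant. Then $\mathsf m$ is a non-zero constant on infinite trees, and $\lambda=V_x+Kk_x$ at all their nodes. This forces $V$ to be constant and $k^*=d$. Thus $|\lambda-V|=\zeta d>2\zeta\sqrt{d-1}$, so $\lambda$ lies outside the spectrum and the cavity solution is real. This is a contradiction.

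Hence $\mathsf m=0$, which proves Theorem 1(b). ∎

## 5. Continuous disorder and the second largest eigenpair

### 5.1. The interior of the spectrum

We prove Theorem 2. By Lemma 1, $\lambda$ is regular. By Theorem 1, it remains to show that a real solution of (5) and (6) with $\mathbb EX_o^2<\infty$ has $h=0$.

The support of $\omega$ in $\mathbb R\cup\{\infty\}$ is invariant under

$$\omega\mapsto\lambda-t-(d-1)\kappa^2/\omega,\qquad t\in\operatorname{supp}V,\quad\kappa\in\operatorname{supp}K .$$

If $|\lambda-t|<2|\kappa|\sqrt{d-1}$, this map is conjugate to a rotation by the angle

$$2\arccos\frac{\lambda-t}{2|\kappa|\sqrt{d-1}}.$$

Under either hypothesis these angles fill an interval, so one of the rotations is irrational. Hence $\omega$ has full support.

Suppose $\mathbb P(h\ne0)>0$, and consider (6) with $k=d$ and $h_1\ne0$.

In case (i), $\omega_1$ has a continuous law given $h_1$, by (5). The numerator of (6) is thus almost surely non-zero. Since $\omega_2$ has full support, $\lambda-\sum K_\ell^2/\omega_\ell$ lies in $(V_-,V_+)$ with positive probability. Integrating over $V$ gives $\mathbb EX_o^2=\infty$.

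In case (ii), $\lambda'=\lambda-\sum_{\ell\ge3}K_\ell^2/\omega_\ell$ is almost surely non-zero. The denominator vanishes on the non-degenerate conic

$$K_1^2/\omega_1+K_2^2/\omega_2=\lambda'.$$

Since $\omega_2$ has full support, this conic meets the interior of $(\operatorname{supp}K)^2$ with positive probability. The numerator vanishes on a line, which contains at most two points of the conic. Integrating over $(K_1,K_2)$ again gives $\mathbb EX_o^2=\infty$.

Therefore $h=0$ and $X=0$. ∎

### 5.2. The edge and beyond

We prove Theorem 3. Put $s=\zeta\sqrt{d-1}$. For $\operatorname{Re}z\ge\lambda_+$, iterating (2) on truncated branches gives

$$\operatorname{Re}\omega_{y\to x}\ge\lambda-V_y-s\ge s,\qquad \operatorname{Re}\omega_x\ge s-\zeta^2/s>0 .$$

So $\lambda$ is regular. Moreover, $1/\omega$ is the bounded Stieltjes transform of a measure lying to the left of $\lambda$. Its limit is therefore real and is a function of the branch.

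Theorem 1(a) applies, and $h$ is square-integrable. In (5), $h$ is independent of $V$. Squaring the recursion gives

$$\mathbb Eh^2\le\vartheta\,\mathbb Eh^2+\mathbb E[(k^*-1)(k^*-2)]\,\big(\mathbb EK\;\mathbb E[h/\omega]\big)^2,\tag{21}$$

where

$$\vartheta=\mathbb E[k^*-1]\;\mathbb EK^2\;\mathbb E(\lambda-V-s)^{-2}.$$

The three factors are at most $d-1$, $\zeta^2$ and $s^{-2}$. In a disordered ensemble one of these bounds is strict, so $\vartheta<1$. Thus $h=0$ whenever $\mathbb EK=0$ or $\mathbb E[h/\omega]=0$.

The centred field $h-\mathbb E[h\mid\text{branch}]$ solves the same recursion and has $\mathbb E[\,\cdot\,/\omega]=0$. It therefore vanishes, and $h$ is a function of its branch. Square-integrable solutions of this kind form a vector space. By (21), the functional $h\mapsto\mathbb E[h/\omega]$ is injective on it, so its dimension is at most one.

Finally, with high probability the graph contains linearly many separated copies of any fixed regular ball, with $|K|$ near $\zeta$ and $V$ near $V_+$. By the min–max principle, the $j$-th largest eigenvalue is at least $\lambda_+-o(1)$ for every fixed $j$. This proves Theorem 3. ∎

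For the disordered adjacency ensembles of [3], it follows that a non-zero solution in which $h$ is symmetric given $\omega$ cannot be the large-$N$ law of the second eigenvector. This is consistent with the observation in [3] that a finite population represents a finite graph. For instance, the value $4.463$ reported there for maximal degree $12$ is well below the limiting edge $2\sqrt{11}$.

## 6. Conclusions

At every regular energy of a bounded-degree configuration model, the cavity solution on the tree constrains all almost eigenvectors simultaneously. A real solution forces the cavity fields to be independent, which justifies the equations of [1–3]. A non-real solution forces a centred Gaussian wave with covariance proportional to $-\operatorname{Im}G$. This extends the theorem of Backhausz and Szegedy to independent degree, bond and site disorder.

Three questions remain open here.

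- We do not determine $\sigma$ for exact eigenvectors, so our results do not prove delocalisation.
- For discrete disorder inside the spectrum, we establish the real cavity equations but do not classify their solutions.
- We say nothing about non-regular energies. Some restriction is necessary: two leaves attached to one node of an unweighted graph support a null vector, and combinations of such vectors need not be Gaussian.

## Appendix A. The entropy inequality

### A.1. Counting colourings

The following first-moment bound is of the kind proved in [5, 10, 11]. We give the version that we need.

Let $\nu$ be the law of a colouring of $T$ with finitely many colours, satisfying (1). Let $H(B)$ be the entropy of the colours on $B$ given $T$, and put

$$\Sigma_r(\nu)=\mathbb E\left[H(B_{r+1}(o))-\frac12\sum_{y\sim o}H(B_r(o)\cup B_r(y))\right].$$

**Lemma 3.** For each $\epsilon>0$, the law $\nu$ has a neighbourhood $U$ such that, for large $N$, the expected number of colourings with local law in $U$ is at most $\exp[N(\Sigma_r(\nu)+\epsilon)]$.

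*Proof.* Fix $\ell\ge r$. Round the weights and on-site terms to $\hat K$ and $\hat V$, using finite partitions with null boundaries that refine to points as $\ell\to\infty$.

The *type* of a node is its rounded ball of radius $\ell+1$, coloured up to radius $r+1$. The type of a half-edge is its oriented rounded double ball of radius $\ell$, coloured up to radius $r$. The type of a node determines the types of its half-edges. Let $H_{\rm n}$ and $H_{\rm e}$ be the entropies of the two types under $\nu$.

The following three bounds hold up to factors $\mathrm e^{\epsilon'N}$, with $\epsilon'$ arbitrarily small when $U$ is small.

- There are at most $\exp[N(H_{\rm n}-H(p))]$ assignments of node types that have admissible frequencies and the prescribed degrees.
- If $n_t$ half-edges have type $t$, at most $\prod_t(n_t/\mathrm e)^{n_t/2}$ pairings match each type with its reversal. There are $(cN/\mathrm e)^{cN/2}$ pairings in all. A compatible pairing thus has probability at most $\exp(-cNH_{\rm e}/2)$.
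- The rounded weights and on-site terms take their assigned values with probability at most $\exp[-N(H(\hat V)+cH(\hat K)/2)]$.

The resulting exponent per node is

$$H_{\rm n}-\frac c2H_{\rm e}-H(p)-H(\hat V)-\frac c2H(\hat K).\tag{A.1}$$

Let $t_\ell$ be the entropy of an uncoloured rounded branch of depth $\ell$, including the number of its entering half-edge. The uncoloured part of $H_{\rm n}$ is $H(p)+H(\hat V)+c(H(\hat K)+t_\ell)$. The uncoloured part of $H_{\rm e}$ is $H(\hat K)+2t_\ell$.

These parts cancel in (A.1). What remains is $\Sigma_r$, conditioned on rounded balls in place of $T$. By martingale convergence it tends to $\Sigma_r(\nu)$ as $\ell\to\infty$. ∎

### A.2. Proof of Lemma 2

Define $\Sigma_r(Y)$ and $\Sigma_r(\Phi)$ with differential entropies, so that $D_r=\Sigma_r(Y)-\Sigma_r(\Phi)$.

On the finite graph, let $\Phi_N$ be Gaussian with covariance $\eta[(J-\lambda)^2+\eta^2]^{-1}$. If $\varrho$ is the limiting spectral measure, the entropy of $\Phi_N$ per node tends in probability to

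$$\mathcal H=\frac12\log(2\pi\mathrm e\eta)-\int\log|z-t|\,\varrho(\mathrm dt).$$

We show that $\Sigma_r(Y)\ge\mathcal H=\Sigma_r(\Phi)$.

**The inequality.** Colour each node by $\sqrt\tau v_x+\Phi_{N,x}$, rounded to a grid of mesh $\theta$ and clipped at $\pm M$. Let $\nu$ be the corresponding colouring of $(T,Y)$, and take $U$ from Lemma 3.

The square root of the covariance is uniformly approximable by polynomials in $J$. So, if $\mu_{J,v}$ is close enough to $\mu$, the local law of the colouring lies in $U$ with conditional probability $1-o(1)$.

By attainability and Markov's inequality, we can choose such a pair $(J,v)$ that has at most $\exp[N(\Sigma_r(\nu)+2\epsilon)]$ colourings in $U$. We can also require the entropy of $\Phi_N$ to be $N(\mathcal H+o(1))$. The entropy of the random colouring is then at most $N(\Sigma_r(\nu)+3\epsilon)$.

Before clipping, its entropy is at least $N(\mathcal H-\log\theta+o(1))$. The integer overflow discarded at a node has average absolute mean $O(1/(M\theta))$, by the second-moment bound. Its entropy per node therefore tends to zero as $M\to\infty$, uniformly in $N$. Letting $\epsilon\to0$ and $M\to\infty$ gives

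$$\Sigma_r(\text{rounded }Y)\ge\mathcal H-\log\theta .$$

As $\theta\downarrow0$ dyadically, the entropy of the rounded $Y_B$, plus $|B|\log\theta$, decreases to $H(Y_B)$. These quantities are integrable, by the second-moment bound and $H(Y_B)\ge H(\Phi_B)$. By (1),

$$\mathbb E\left[|B_{r+1}(o)|-\frac12\sum_{y\sim o}|B_r(o)\cup B_r(y)|\right]=1 .$$

Hence $\Sigma_r(Y)\ge\mathcal H$.

**The equality.** The Markov property of $\Phi$ gives $\Sigma_r(\Phi)=\Sigma_0(\Phi)$, as in (13). From (11),

$$H(\Phi_B)=\frac{|B|}2\log(2\pi\mathrm e)-\log|\det M_B|+\frac12\sum_{x\in B}\log\operatorname{Im}(M_B)_{xx}.$$

In $\Sigma_0(\Phi)$ the terms $\log\operatorname{Im}\omega$ cancel by (1). Thus

$$\Sigma_0(\Phi)=\frac12\log(2\pi\mathrm e\eta)-\operatorname{Re}\mathcal F(z),\qquad \mathcal F=\mathbb E\left[\log\det M_S-\frac12\sum_{y\sim o}\log\det M_{\{o,y\}}\right].$$

Differentiating in $z$ and using (1) once more,

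$$\mathcal F'=\mathbb E\left[G_{oo}+\frac12\sum_{y\sim o}\left(G_{yy}\omega'_{y\to o}-G_{oo}\omega'_{o\to y}\right)\right]=\mathbb EG_{oo}=\int\frac{\varrho(\mathrm dt)}{z-t}.$$

Since $\operatorname{Re}\mathcal F(z)=\log|z|+o(1)$ at infinity, we get $\operatorname{Re}\mathcal F=\int\log|z-t|\,\varrho(\mathrm dt)$. Therefore $\Sigma_r(\Phi)=\mathcal H$, and $D_r\ge0$. ∎
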